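# Choosing the Drift: Sharp Competitive Bounds for Self-Triggered Gradient Uploads

Claude

*Autonomous unpublished manuscript*

## Abstract

In the LENA framework, the server applies a drift on behalf of each silent node, and the node uploads when its accumulated error crosses a threshold. We ask how close an online choice of drift can come to a clairvoyant one. Suppose that clairvoyant drifts cover $T$ steps of a gradient stream with $n-1$ uploads at a constant threshold, and that the online threshold is larger by a fixed factor $K>1$. We show that following a restarted least-squares line through past uploads takes at most $(1+o(1))\,n\log_K(T/n)$ uploads as $T/n\to\infty$, on every such stream and in every dimension. In high dimension, no randomized protocol has a better leading constant, whatever its messages contain. Our method lets the line miss the last uploaded point. If the line must pass through that point, as in LENA, the best ratio is logarithmic in $T$ for $K\ge2$ and linear for $K<2$. For smooth convex minibatch losses, we also compete with clairvoyant runs that follow their own trajectory, up to an additive term.

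## 1 Introduction

A server and $M$ nodes want to minimize

$$F(w)=\frac1M\sum_{m\in[M]}f_m(w),\qquad w\in\mathbb R^d, \tag{1}$$

where node $m$ can compute a stochastic gradient $g_{m,t}$ of $f_m$ at the iterate $w_{t-1}$. Distributed SGD with step size $\alpha$ spends $M$ uploads per iteration. LENA (Ghadikolaei, Stich and Jaggi, 2021) lets nodes stay silent. The server substitutes a stored *drift* for the missing step $\alpha g_{m,t}$. The node accumulates the difference, and uploads it together with a new drift once it becomes too large.

The trigger controls the error whatever the drift is, so the drift can be chosen purely to save uploads. Ghadikolaei et al. propose five choices, evaluate drifts experimentally, and give a heuristic estimate of the time between uploads. This leaves open how much a better drift could save. We compare with the strongest possible competitor:

*Can an online drift, on every gradient stream, upload almost as rarely as drifts chosen with knowledge of all future gradients?*

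We give the online side a threshold $K$ times that of the clairvoyant, and call $K$ the *slack*. Thresholds are constant unless we say otherwise. Our contributions are the following.

- For every $K>1$, a least-squares drift is within a factor $(1+o(1))\log_K T$ of the clairvoyant, independently of $d$. The server can compute it from the uploads alone. The bound extends to LENA's relative filter, with logarithmic dependence on the range of the gradient norms.
- The constant $1/\ln K$ is optimal among all randomized protocols. Dimension $O(\log T)$ suffices to approach it.
- Within LENA's own upload format, the critical slack is exactly $2$. The rule that attains it tilts the drift *against* the error just uploaded.
- Among LENA's five drifts, interval averaging has critical slack $4$. The other four have a linear ratio at every slack.
- For smooth convex minibatch losses, we compete with clairvoyant runs whose iterates differ from ours, up to an additive term. We also prove the conjectured upload frequency of LENA as a time-averaged upper bound, for a constant threshold and up to a logarithm.

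Section 2 discusses earlier work, Section 3 gives the model and algorithms, and Section 4 states the results. Section 5 compares the existing drifts and Section 6 concludes. All proofs are in the appendix.

**Notation:** $[n]=\{1,\dots,n\}$, $\|\cdot\|$ is the Euclidean norm, and $a_+=\max\{a,0\}$. A *line* is a map $t\mapsto a+tq$ with $a,q\in\mathbb R^d$.

## 2 Related Work

### 2.1 Skipping Gradient Uploads

LAG (Chen et al., 2018) reuses the last gradient of a silent node. SPARQ-SGD (Singh et al., 2020) and event-triggered gossip (Zhai et al., 2026) trigger on changes of the local model. Edin et al. (2024) predict a gradient from earlier ones and omit small residuals. This literature mainly studies convergence under a given trigger. To our knowledge, it does not compare the number of uploads with that of the best drifts for the same stream.

### 2.2 Tracking a Signal with Few Messages

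**Online tracking:** The closest work is by Yi and Zhang (2012), who introduced competitive analysis for keeping a remote copy of a signal within a tolerance. They obtain ratios polynomial in $d$ for vector signals with constant predictions, and a logarithmic ratio for scalar integer signals with linear predictions. We treat linear predictions of real vectors, remove the dependence on $d$, and determine the leading constant. Piecewise-linear compression (O'Rourke, 1981; Elmeleegy et al., 2009) may report a segment after seeing it, whereas a drift must be announced in advance. Slack is a form of resource augmentation (Sleator and Tarjan, 1985).

**Learning from mistakes:** Updating only after large errors is the principle of set-membership filtering (Gollamudi et al., 1998). Bounding mistakes by a log-determinant follows the second-order perceptron (Cesa-Bianchi et al., 2005). We combine these ideas with the recursive-residual identity (Brown et al., 1975). Our comparison of two runs uses virtual iterates (Mania et al., 2017; Stich and Karimireddy, 2019) and co-coercivity, as in stability proofs for SGD (Hardt et al., 2016).

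## 3 Algorithm — Least-Squares Drift

Fix a node and drop its index. Its *stream* is $x_t=\alpha g_t$, $t\in[T]$, with partial sums $S_t$ and $S_0=0$. Let $P_t$ be the total update that the server has applied for this node, so that $S_t-P_t$ is the error memory. The model and the virtual iterate are

$$w_t=w_0-\frac1M\sum_mP_{m,t},\qquad \tilde w_t=w_0-\frac1M\sum_mS_{m,t}. \tag{2}$$

**Protocols.** In a *protocol* with thresholds $\theta_t$, the server has a default value $\hat P_t$. It is a function of $t$, a shared random seed, and the node's earlier messages and their times. After seeing $x_t$, the node may stay silent only if $\|S_t-\hat P_t\|\le\theta_t$, and then $P_t=\hat P_t$. Otherwise it uploads, $P_t=S_t$, and the message may contain anything the node has seen. We write $U$ for the number of uploads. Every protocol keeps $\|S_t-P_t\|\le\theta_t$, which is the invariant behind error-feedback convergence proofs.

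A *drift rule* is LENA's special case. It uploads only when forced, and

$$\hat P_t=S_s+(t-s)q, \tag{3}$$

where $s$ is the last upload time (initially $0$) and $q$ is chosen at time $s$. The rule is *online* if $q$ depends only on $x_1,\dots,x_s$ and the seed. It is *clairvoyant* if $q$ may depend on the whole stream.

LENA's filter corresponds to $\theta_t=\sqrt\beta\,\|g_t\|$. Its pseudocode tests against the previously applied update, which equals the drift except directly after an upload. We always test the error that silence would leave. We also stay silent on ties, which matters at the endpoint $K=2$ below.

**Benchmark.** Given tolerances $\delta_t>0$, let $N$ be the least number of intervals, called *pieces*, that partition $[T]$ so that on each piece some line $\ell$ satisfies $\|S_t-\ell(t)\|\le\delta_t$. If a clairvoyant drift rule with thresholds $\delta_t$ uploads $U^\star$ times, then cutting at its uploads shows

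$$N\le U^\star+1. \tag{4}$$

The online side uses $\theta_t=K\delta_t$. For LENA's filter, this compares parameter $\beta$ with $\beta/K^2$.

For a set $I$ of upload times, define

$$\mathrm{RSS}(I)=\min_{\text{lines }\ell}\ \sum_{s\in I}\frac{\|S_s-\ell(s)\|^2}{\delta_s^2}. \tag{5}$$

**Algorithm 1** Least-squares drift (one node)

```
1: Initialize I = ∅ and ℓ = 0.
2: for t = 1, ..., T do
3:   if ‖S_t − ℓ(t)‖ ≤ K δ_t then
4:     Server sets P_t = ℓ(t)                          ▷ silence
5:   else
6:     Upload (S_t − P_{t−1}, δ_t); server sets P_t = S_t
7:     Add t to I
8:     if RSS(I) > |I| then set I = {t}                ▷ restart
9:     Let ℓ minimize (5); if |I| = 1, keep the previous slope
10:  end if
11: end for
```

Both sides can execute lines 7–9, so no drift is transmitted. They need only $|I|$ and the weighted sums of $1,s,s^2,S_s,sS_s,\|S_s\|^2$ over $I$. Memory and time per step are therefore $O(d)$ per node.

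The only departure from (3) is that $\ell$ need not pass through the last uploaded point. In the first silent step, the server takes back the residual of the fit at that point.

**A rule in LENA's format.** For a constant tolerance $\delta$, we also define the *counter-steering* drift rule. It works in phases, the first of which starts at the first upload. Let $s_0<s_1<\cdots$ be the uploads of the current phase. At $s_0$ the drift is left unchanged. At $s_i$, $i\ge1$, set

$$a_i=s_i-s_0,\qquad R_i=\frac2{a_i}+(2-K)_+,\qquad q_i=\frac{S_{s_i}-S_{s_0}}{a_i}-4\delta R_i\,u_i, \tag{6}$$

where $u_i$ is the unit vector along the triggering error $S_{s_i}-\hat P_{s_i}$. For $i\ge1$, call the gap $\tau_i=s_{i+1}-s_i$ *short* if $\tau_iR_i\le K/25$. An upload that ends the second of two consecutive short gaps starts a new phase.

The minus sign in (6) has a simple reason. An early upload indicates that $S_t$ is near the edge of the clairvoyant's tube, and the tilt steers the server back towards the middle.

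## 4 Main Assumptions and Results

The first three results assume nothing about the losses or the noise. Put $\Gamma=\max_t\delta_t/\min_t\delta_t$, and for $D\ge1$ define

$$\Lambda(D)=\ln\frac{2K^2\Gamma^2D}{\ln K},\qquad \Phi(D)=\frac{\Lambda(D)+\ln(2\Lambda(D))}{\ln K}.$$

For fixed $K$ and $\Gamma$, we have $\Phi(D)=(1+o(1))\log_KD$ as $D\to\infty$.

**Proposition 1.** *For every $K>1$, every dimension, every stream and all positive tolerances, Algorithm 1 satisfies $U\le N\,\Phi(T/N)$.*

The bound increases with $N$, so (4) turns it into a comparison with every clairvoyant drift rule. The next result matches it.

**Proposition 2.** *Fix $K>1$ and $\varepsilon\in(0,1)$. There is $c=c(K,\varepsilon)$ with the following property. Let $1\le n\le T$ and $d\ge c\ln(eT/n)$. For every randomized protocol with constant threshold $K\delta$, there is a stream on which a clairvoyant drift rule with threshold $\delta$ uploads $n-1$ times, while*

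$$\mathbb E\,U\ge n\big((1-\varepsilon)\log_K(T/n)-c\big).$$

Thus the minimax number of uploads in high dimension is $(1+o(1))\,n\log_K(T/n)$. Longer messages, nonlinear extrapolation, voluntary uploads and randomization do not improve the leading term. Letting $K\downarrow1$ also shows that a dimension-free $O(\log T)$ ratio is impossible without slack.

**Proposition 3.** *Let the tolerance $\delta$ be constant and $K\ge1$.*

*C1: On every stream, the counter-steering rule satisfies*

$$U\le N\left(3+\frac{2\ln(eT/N)}{\ln(1+K/100)}\right)+100\,(2-K)_+T.$$

*C2: If $K<2$, every randomized online drift rule has $\mathbb E\,U\ge(2-K)T/6$ on some scalar stream on which a clairvoyant drift rule never uploads.*

For $1<K<2$, anchoring the line at the last upload therefore changes the ratio from logarithmic to linear. The streams in our lower bounds do occur in optimization. Lemma 1 in Appendix B realizes any stream in a smooth noiseless problem with convex $F$, regardless of the protocol used.

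**Comparing two runs.** So far both sides process the same stream. In training, different drifts lead to different iterates and hence to different gradients. Convexity controls this feedback.

**Assumption 1** (Convex minibatch losses). *We have $g_{m,t}=\nabla f_{m,t}(w_{t-1})$, where each $f_{m,t}$ is convex and $L$-smooth, and $\alpha\le1/L$.*

**Proposition 4.** *Let Assumption 1 hold and $\varepsilon\in(0,1)$. Consider two runs with the same $w_0$, step size and losses $f_{m,t}$. The first uses Algorithm 1 on every node, with constant tolerance $\delta$ and slack $K>1$. The second uses arbitrary drifts, possibly chosen jointly and clairvoyantly, with threshold $(1-\varepsilon)\delta$, and makes $U^\star$ uploads in total. Then the first run makes at most $n\,\Phi(MT/n)$ uploads in total, where*

$$n=\min\Big\{MT,\ U^\star+M+\frac{2(K+1)}{\varepsilon}\,M\alpha LT\Big\}.$$

This holds for every realization of the minibatches, with no bound on noise or heterogeneity. For the usual step size $\alpha=O(\log T/(\mu T))$ on $\mu$-strongly convex problems, $\alpha LT$ is only $O((L/\mu)\log T)$.

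**Upload Intervals.** A competitive bound gives an absolute one when we compare with any convenient drift, even one that the node does not know.

**Assumption 2** (Smoothness and noise). *The loss $f_m$ is $L_m$-smooth. Given the past, $g_{m,t}-\nabla f_m(w_{t-1})$ has mean zero and second moment at most $\sigma^2$.*

**Corollary 1.** *Let Assumption 2 hold and fix any point $w^\star$. Let node $m$ use a constant threshold $\theta$, with either Algorithm 1 ($K=2$) or the interval average of Section 5. Then $\mathbb E\,U/T=O(\nu\ln(e/\nu))$, where*

$$\nu=\min\Big\{1,\ \frac1T+\frac{\alpha L_m}{\theta T}\sum_{t<T}\mathbb E\|w_t-w^\star\|+\frac{\alpha^2\sigma^2}{\theta^2}\Big\}.$$

Take $w^\star$ to be the minimizer and $\theta=\alpha\beta\|\nabla f_m(w^\star)\|$. The last two terms of $\nu$ are then the time-averaged reciprocals of the two intervals conjectured in equation (9) of Ghadikolaei et al. (2021).

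## 5 Comparison of Drift Functions

At an upload at time $t$, with previous upload at time $s$, the drifts proposed for LENA are:

- zero;
- the last gradient step $x_t$;
- the last message $S_t-P_{t-1}$;
- the momentum $m_t=(1-\gamma)m_{t-1}+\gamma x_t$, with $m_0=0$ and fixed $\gamma\in(0,1)$;
- the interval average $(S_t-S_s)/(t-s)$.

All start from drift zero. We evaluate them on the scalar *zigzag stream*

$$S_t=\big(Qt+(-1)^t\big)\delta,\qquad t\ge1, \tag{7}$$

on which the clairvoyant drift $Q\delta$ never uploads.

**Proposition 5.** *Let $\delta$ be constant and fix $K\ge1$.*

*C1: For all but countably many $Q>K+1$, the first four drifts make $\Omega(T)$ uploads on (7). If $K<4$, so does the interval average.*

*C2: If $K>4$, the interval average satisfies $U\le N\big(2+\ln(T/N)/\ln(K/2-1)\big)$ on every stream.*

| Method | Linear ratio | Logarithmic ratio |
|---|---|---|
| Zero, last gradient, last message, momentum | every $K\ge1$ | never |
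| Interval average | $K<4$ | $K>4$ |
| Best online drift rule | $K<2$ | $K\ge2$ |
| Least-squares drift | no $K>1$ | $K>1$, with optimal constant |

These are worst-case statements, and we report no experiments. They are compatible with the good empirical performance of tuned momentum in LENA.

## 6 Conclusions

At a constant threshold with slack $K>1$, not knowing future gradients costs a factor $(1+o(1))\log_KT$ in uploads in the high-dimensional worst case. A least-squares fit that the server can maintain attains this factor. LENA's format attains the same order exactly when $K\ge2$. We leave open the best constant within that format, the best constant in a fixed dimension, and a version of Proposition 4 for nonconvex losses.

## References

R. L. Brown, J. Durbin, and J. M. Evans. Techniques for testing the constancy of regression relationships over time. *J. Royal Statistical Society B*, 1975.

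N. Cesa-Bianchi, A. Conconi, and C. Gentile. A second-order perceptron algorithm. *SIAM J. Computing*, 2005.

T. Chen, G. Giannakis, T. Sun, and W. Yin. LAG: Lazily aggregated gradient for communication-efficient distributed learning. *NeurIPS*, 2018.

A. Edin, Z. Chen, M. Kieffer, and M. Johansson. Temporal predictive coding for gradient compression in distributed learning. arXiv:2410.02478, 2024.

H. Elmeleegy, A. Elmagarmid, E. Cecchet, W. Aref, and W. Zwaenepoel. Online piece-wise linear approximation of numerical streams with precision guarantees. *PVLDB*, 2009.

H. S. Ghadikolaei, S. U. Stich, and M. Jaggi. LENA: Communication-efficient distributed learning with self-triggered gradient uploads. *AISTATS*, 2021.

S. Gollamudi, S. Nagaraj, S. Kapoor, and Y.-F. Huang. Set-membership filtering and a set-membership normalized LMS algorithm with an adaptive step size. *IEEE Signal Processing Letters*, 1998.

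M. Hardt, B. Recht, and Y. Singer. Train faster, generalize better: Stability of stochastic gradient descent. *ICML*, 2016.

H. Mania, X. Pan, D. Papailiopoulos, B. Recht, K. Ramchandran, and M. I. Jordan. Perturbed iterate analysis for asynchronous stochastic optimization. *SIAM J. Optimization*, 2017.

J. O'Rourke. An on-line algorithm for fitting straight lines between data ranges. *Communications of the ACM*, 1981.

N. Singh, D. Data, J. George, and S. Diggavi. SPARQ-SGD: Event-triggered and compressed communication in decentralized optimization. *IEEE CDC*, 2020.

D. Sleator and R. Tarjan. Amortized efficiency of list update and paging rules. *Communications of the ACM*, 1985.

S. U. Stich and S. P. Karimireddy. The error-feedback framework: Better rates for SGD with delayed gradients and compressed communication. arXiv:1909.05350, 2019.

K. Yi and Q. Zhang. Multidimensional online tracking. *ACM Transactions on Algorithms*, 2012.

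Z. Zhai, X. Yuan, W. Ni, X. Wang, R. Zhang, and G. Y. Li. Event-triggered gossip for distributed learning. arXiv:2602.19116, 2026.

## Appendix A: Proof of Proposition 1

Since $K^2/\ln K\ge2e$, we have $\Lambda\ge2$. The function $\Phi$ is increasing and concave on $[1,\infty)$. Moreover $D\Phi'(D)=(1+1/\Lambda)/\ln K\le\Phi(D)$, so $n\mapsto n\Phi(T/n)$ is nondecreasing on $(0,T]$.

Split the uploads into phases. A phase starts at the first upload and at each restart.

**Number of phases.** Suppose that two consecutive phases start in the same piece. That piece contains the whole set $I$ tested at the second start. Its line shows $\mathrm{RSS}(I)\le|I|$, which contradicts the restart. Hence there are $J\le N$ phases.

**Uploads in one phase.** Let a phase consist of $t_1<\dots<t_k$, and put $D=t_k-t_1+1$. We claim that

$$K^{k-2}\le2k\Gamma^2D. \tag{8}$$

This is clear for $k\le2$, so let $k\ge3$. Define

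$$\phi_i=(1,t_i)^\top/\delta_{t_i},\qquad y_i=S_{t_i}/\delta_{t_i},\qquad A_i=\sum_{j\le i}\phi_j\phi_j^\top.$$

For $i\ge2$ the matrix $A_i$ is invertible. Let $\Theta_i\in\mathbb R^{d\times2}$ minimize $\sum_{j\le i}\|y_j-\Theta\phi_j\|^2$, with minimum value $r_i$. Then $r_2=0$. Also $r_k\le k$, because there was no restart at $t_k$.

For $i\ge3$, the vector $z_i=y_i-\Theta_{i-1}\phi_i$ has norm above $K$, because $t_i$ is an upload. Writing $\Theta=\Theta_{i-1}+B$ and minimizing row by row gives

$$r_i-r_{i-1}=\min_B\Big\{\operatorname{tr}(BA_{i-1}B^\top)+\|z_i-B\phi_i\|^2\Big\}=\frac{\|z_i\|^2}{1+\phi_i^\top A_{i-1}^{-1}\phi_i}=\|z_i\|^2\,\frac{\det A_{i-1}}{\det A_i}.$$

Summing over $i$ and applying the AM–GM inequality,

$$k\ge K^2(k-2)\Big(\frac{\det A_2}{\det A_k}\Big)^{1/(k-2)}.$$

Since $(k/(k-2))^{k-2}\le e^2$, we obtain $K^{2(k-2)}\le e^2\det A_k/\det A_2$. By the Cauchy–Binet formula,

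$$\det A_i=\sum_{j<j'\le i}\frac{(t_{j'}-t_j)^2}{\delta_{t_j}^2\delta_{t_{j'}}^2}.$$

Therefore $\det A_k/\det A_2\le k^2D^2\Gamma^4/2$, and (8) follows from $e^2/2\le4$.

With $v=k\ln K$, inequality (8) reads $v\le\Lambda(D)+\ln v$. As $\ln v\le v/2$, we get $v\le2\Lambda(D)$. Substituting this back gives $k\le\Phi(D)$.

**Summation.** The spans $D_1,\dots,D_J$ of the phases sum to at most $T$. Hence

$$U\le\sum_j\Phi(D_j)\le J\Phi(T/J)\le N\Phi(T/N).\qquad∎$$

## Appendix B: Proof of Proposition 2

Scale so that $\delta=1$. The stream reveals a random slope one coordinate at a time. Part of the tolerance hides the unrevealed coordinates, and the rest exaggerates the recently revealed ones.

**Parameters.** Choose $\rho>K$ with $\ln K/\ln\rho\ge1-\varepsilon/2$, and put $a=\sqrt{1-\rho^{-2}}$. Choose an integer $h$ so large that $r=\rho^{1/h}$ satisfies $Kr<\rho$ and

$$\frac{1-r^{-2}}{a^2(1-K^2r^2/\rho^2)}\le\frac\varepsilon2. \tag{9}$$

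Let $\tau_j=r^{j+1}/(r-1)$ for $j\ge0$. Then $\tau_0>1$, and each interval $[\tau_j,\tau_{j+1})$ contains an integer. Put $D=\lfloor T/n\rfloor$ and $B=\lfloor\log_\rho(D/\tau_0)\rfloor_+$. We use $hB=O_{K,\varepsilon}(\ln(eT/n))$ coordinates, with basis vectors $\mathbf e_0,\dots,\mathbf e_{hB-1}$.

**One block.** With independent uniform signs $\zeta_j$, define

$$c_j=a\sqrt{\tau_j^{-2}-\tau_{j+1}^{-2}},\qquad q=\sum_{j<hB}\zeta_jc_j\mathbf e_j,\qquad q(t)=\sum_{j<hB:\ \tau_j\le t}\zeta_jc_j\mathbf e_j.$$

The squares $c_j^2$ telescope, so $t\|q-q(t)\|\le a$.

For $0\le b<B$, *window* $b$ consists of the coordinates $bh\le j<(b+1)h$ and the times in $[\tau_{bh},\tau_{(b+1)h})$. Let $z_b$ be the projection of $q$ on these coordinates, so that $\|z_b\|=a^2/\tau_{bh}$. Fix an integer $t_b\in[\tau_{(b+1)h-1},\tau_{(b+1)h})$. Set

$$S_{t_b}=t_b\,q(t_b)+\frac{z_b}{\rho\|z_b\|},\qquad S_t=t\,q(t)\ \text{ at all other times}.$$

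Since $z_b$ is orthogonal to $q-q(t_b)$, we have $\|S_t-tq\|^2\le a^2+\rho^{-2}=1$ at all times. The clairvoyant drift $q$ therefore never uploads.

**Each window is likely to contain an upload.** Let $p$ be the default that the server would use at time $t_b$ if no message arrived from time $\tau_{bh}$ on. It depends only on the seed and the earlier signs, and we condition on both. If the window has no upload, then $\|S_{t_b}-p\|\le K$.

The projection of $S_{t_b}$ on the window's coordinates is $Yz_b/\|z_b\|$, where

$$Y=t_b\|z_b\|+\frac1\rho\ge\frac{\rho a^2+1/\rho}{r}=\frac\rho r.$$

Let $u$ be a unit vector in these coordinates whose span contains the projection of $p$. Bounding by the distance to that span,

$$\|S_{t_b}-p\|^2\ge Y^2(1-X),\qquad X=\langle z_b,u\rangle^2/\|z_b\|^2.$$

Silence thus requires $X\ge1-K^2r^2/\rho^2$. The window's signs are independent, so

$$\mathbb EX\le c_{bh}^2/\|z_b\|^2=(1-r^{-2})/a^2.$$

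By Markov's inequality and (9), the window contains an upload with probability at least $1-\varepsilon/2$.

**Concatenation.** Start independent copies of the block at times $0,D,\dots,(n-1)D$, and continue the last copy until time $T$. Translate each new copy so that its initial point is at distance $2$ from the current value of the previous clairvoyant line. The clairvoyant then uploads exactly at the $n-1$ junctions, where it adopts the new slope.

The translations depend only on earlier signs and can be absorbed into $p$. Since $\tau_{hB}\le D$, there are $nB$ disjoint windows. Averaged over the signs,

$$\mathbb EU\ge(1-\varepsilon/2)\,nB\ge n\big((1-\varepsilon)\log_K(T/n)-c\big).$$

Some fixed choice of signs attains this average. ∎

**Lemma 1.** *For any $x_1,\dots,x_T$ and $\alpha,\theta>0$, there are smooth $f_1,f_2$ whose average $F$ is convex and bounded below, with the following property. With exact gradients, $w_0=0$ and any protocols with thresholds at most $\theta$, node 1 has the stream $(x_t)$.*

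*Proof.* Let $\mathbf e$ be a unit vector. Take a smooth convex $F$, bounded below, with gradient $-3\theta\mathbf e/\alpha$ wherever $\langle w,\mathbf e\rangle\le3\theta T$. The closed balls of radius $\theta$ around the points $3\theta(t-1)\mathbf e$, $t\in[T]$, are disjoint. Let $f_1$ be a compactly supported $C^\infty$ function with gradient $x_t/\alpha$ on the $t$-th ball, and let $f_2=2F-f_1$.

By (2), $\|w_t-\tilde w_t\|\le\theta$. Induction shows that $w_{t-1}$ lies in the $t$-th ball and that $\tilde w_t=3\theta t\,\mathbf e$. ∎

## Appendix C: Proof of Proposition 3

Scale so that $\delta=1$, and put $\eta=(2-K)_+$.

**C1.** We first show that if $i\ge1$ and $s_0,\dots,s_{i+2}$ lie in one piece, then $\tau_i$ and $\tau_{i+1}$ are not both short. Suppose that they are.

Let $\ell$ be the line of the piece and $q^\star$ its slope. Put $\epsilon_j=S_{s_j}-\ell(s_j)$, so that $\|\epsilon_j\|\le1$. The average $\bar q_j=(S_{s_j}-S_{s_0})/a_j$ satisfies $\|q^\star-\bar q_j\|\le2/a_j=R_j-\eta$. For $j\in\{i,i+1\}$, the triggering error at $s_{j+1}$ is

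$$E_{j+1}=\epsilon_{j+1}-\epsilon_j+\tau_j(q^\star-\bar q_j)+4\tau_jR_ju_j,\qquad\|E_{j+1}\|>K. \tag{10}$$

If $K\ge5/2$, then $\|E_{i+1}\|\le2+5\tau_iR_i\le2+K/5\le K$, a contradiction.

If $K<5/2$, both gaps satisfy $\tau_jR_j\le1/10$. Take the inner product of (10) for $j=i$ with $u_{i+1}=E_{i+1}/\|E_{i+1}\|$. Using $\tau_i\ge1$,

$$K<\langle\epsilon_{i+1},u_{i+1}\rangle+1+\tfrac12-\eta.$$

As $K+\eta\ge2$, it follows that $\langle\epsilon_{i+1},u_{i+1}\rangle\ge1/2$. With $\lambda=4\tau_{i+1}R_{i+1}\le1/2$, we get

$$\|\epsilon_{i+1}-\lambda u_{i+1}\|^2\le1-\lambda+\lambda^2\le(1-\lambda/4)^2.$$

Now (10) for $j=i+1$ gives

$$\|E_{i+2}\|\le1+(1-\tau_{i+1}R_{i+1})+\tau_{i+1}(R_{i+1}-\eta)\le2-\eta\le K,$$

again a contradiction. Hence phases start in distinct pieces, and there are $J\le N$ of them.

Consider a phase $s_0,\dots,s_k$ with span $D=s_k-s_0+1$. No two consecutive gaps among $\tau_1,\dots,\tau_{k-1}$ are short. If $G$ of them are not short, the phase therefore has at most $2G+3$ uploads.

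A gap that is not short satisfies $2\tau_i/a_i>K/50$ or $\eta\tau_i>K/50$. In the first case $a_{i+1}>(1+K/100)a_i$, which happens at most $\ln D/\ln(1+K/100)$ times. The second case happens at most $50\eta D$ times. Summing over phases, with $\sum_jD_j\le T$ and $\sum_j\ln D_j\le J\ln(T/J)\le N\ln(eT/N)$, proves C1.

**C2.** Use (7) with $Q$ uniform on $\{-4,4\}$. The two possible values of $S_1$ are $8$ apart, so the rule uploads at time $1$ with probability at least $1/2$.

After an upload at time $s\ge1$ with drift $Q+b$, the error $j$ steps later is

$$(-1)^{s+j}-(-1)^s-jb. \tag{11}$$

Silence at $j=1$ requires $|b|\ge2-K$. For even $j$ the error is $-jb$. The next upload thus comes within $K/(2-K)+2\le3/(2-K)$ steps. This gives $\mathbb EU\ge(2-K)T/6$ on average over $Q$, and hence for one of its two values. ∎

## Appendix D: Proofs of Proposition 4 and Corollary 1

**Proposition 4.** Mark the second run with primes. Define

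$$\Delta_t=\tilde w_t-\tilde w'_t,\qquad h_{m,t}=g_{m,t}-g'_{m,t},\qquad \bar h_t=\frac1M\sum_mh_{m,t},\qquad H_t^2=\frac1M\sum_m\|h_{m,t}\|^2.$$

Then $\Delta_0=0$, $\Delta_t=\Delta_{t-1}-\alpha\bar h_t$ and $\|\bar h_t\|\le H_t$. By (2), the vector $w_{t-1}-w'_{t-1}$ is within $E=(K+1)\delta$ of $\Delta_{t-1}$.

Gradients of convex $L$-smooth functions are co-coercive, so $\langle\bar h_t,w_{t-1}-w'_{t-1}\rangle\ge H_t^2/L$. Using $\alpha\le1/L$,

$$\|\Delta_t\|^2-\|\Delta_{t-1}\|^2\le-\frac{2\alpha}LH_t^2+2\alpha EH_t+\alpha^2H_t^2\le-\frac\alpha LH_t^2+2\alpha EH_t.$$

Summing gives $\sum_tH_t^2\le2LE\sum_tH_t$. The Cauchy–Schwarz inequality then gives $\sum_tH_t\le2LET$. Consequently,

$$\sum_{m,t}\|x_{m,t}-x'_{m,t}\|\le2M\alpha LET. \tag{12}$$

The uploads of the second run split its streams into at most $U^\star+M$ intervals. On each, $S'_m$ is within $(1-\varepsilon)\delta$ of a line. Scan each interval, and start a new subinterval whenever $S_m-S'_m$ is more than $\varepsilon\delta$ from its value at the start of the current subinterval. On every subinterval, $S_m$ is then within $\delta$ of a translate of that line.

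Each new cut uses more than $\varepsilon\delta$ of the sum (12), and different cuts use disjoint terms. Writing $N_m$ for the benchmark of node $m$ in the first run, we conclude that $\sum_mN_m\le n$. Proposition 1, Jensen's inequality and monotonicity give

$$\sum_mN_m\Phi(T/N_m)\le n\Phi(MT/n).\qquad∎$$

**Corollary 1.** Take $\delta=\theta/2$ for Algorithm 1 and $\delta=\theta/6$ for the interval average. Propositions 1 and 5 give $U=O(N\ln(eT/N))$ on every realization.

To bound $N$, follow the line $S_s+(t-s)\alpha\nabla f_m(w^\star)$, starting with $s=0$. Whenever it misses $S_t$ by more than $\delta$, start a new piece and set $s=t$. At such a cut, either $\sum_{s<j\le t}\alpha L_m\|w_{j-1}-w^\star\|$ exceeds $\delta/2$, or the noise accumulated in $S_t-S_s$ has norm above $\delta/2$.

The squared norm of the accumulated noise grows by at most $\alpha^2\sigma^2$ per step in conditional expectation, and is reset at each cut. Its values at the cuts therefore sum to at most $\alpha^2\sigma^2T$ in expectation. Thus

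$$\mathbb EN\le1+\frac{2\alpha L_m}\delta\sum_{t<T}\mathbb E\|w_t-w^\star\|+\frac{4\alpha^2\sigma^2T}{\delta^2}.$$

The function $n\mapsto n\ln(eT/n)$ is concave and increasing on $(0,T]$, so Jensen's inequality completes the proof. ∎

## Appendix E: Proof of Proposition 5

Scale so that $\delta=1$.

**C1.** Since $S_1=Q-1>K$, every rule uploads at time $1$. By (11), a drift $Q+b$ with $b\ne0$ is followed by an upload within $(K+2)/|b|+1$ steps. It suffices to bound $|b|$ away from zero.

- *Zero and last gradient.* Here $|b|\ge1$.
- *Momentum.* The difference $m_t-Q$ equals $-(1-\gamma)^tQ$ plus a term independent of $Q$, and its absolute value tends to $2\gamma/(2-\gamma)$. For all but countably many $Q$ it never vanishes, so $\inf_t|m_t-Q|>0$.
- *Last message.* After the first upload, $b=-1$. After a gap $\tau$, the new value is $b'=\chi-(\tau-1)b$, where $|\chi|=2$ for odd $\tau$ and $\chi=0$ for even $\tau$. Thus $b$ remains an integer. If $b'=0$, the triggering error was $\chi-\tau b=-b$, so $|b|>K\ge1$ and hence $|b|\ge2$. But then $(\tau-1)|b|=|\chi|$ fails for every $\tau\ge1$. So $|b|\ge1$ throughout.
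- *Interval average.* Again $b=-1$ after the first upload. Substitution in (11) shows that all later gaps equal $1$ if $K<3$, with $b$ alternating between $2$ and $-2$. If $3\le K<4$, they all equal $3$, with $b$ alternating between $2/3$ and $-2/3$.

**C2.** Let $s<t<u$ be consecutive uploads in one piece, with deviations $\epsilon_s,\epsilon_t,\epsilon_u$ from its line. The triggering error at $u$ is

$$\epsilon_u-\epsilon_t-\frac{u-t}{t-s}(\epsilon_t-\epsilon_s).$$

Its norm exceeds $K$, so $u-t>(K/2-1)(t-s)$. A piece of length $D$ therefore contains at most $2+\ln D/\ln(K/2-1)$ uploads. Summing over the $N$ pieces and using concavity of the logarithm gives the claim. ∎
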